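# Coherent Gain without Feedback: High-SNR Capacity of Gaussian Multiple-Access and Strong Interference Channels with Causal Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver with one sampling chain can choose each analog combination, or port, from its earlier samples. We determine the resulting sum capacity, up to a term that vanishes at high signal-to-noise ratio (SNR), for Gaussian channels with $K\ge2$ independent transmitters and finitely many receivers that each decode all messages. Switching is unrestricted. A port family may be any compact set of nonzero gain vectors in which the vectors without zero entries are dense. The answer is a single-letter formula in which the port may depend on the symbols being sent *in the same slot*. It also applies to two-user interference channels whose interference is uniformly strong over the ports. With peak-limited inputs, a receiver phase shifter for each user, and no dominant user, causal observation attains the high-SNR capacity of fully cooperating transmitters. For the real equal-gain multiple-access channel with average SNR $P$ per user, receiver polarity switches strictly increase sum capacity for every $K\ge2$ and $P>0$. They come within a universal constant of the feedback sum capacity, whereas the gap for predetermined switching is unbounded. For a binary interference channel with sum and difference ports, the causal capacity region is exactly the feedback capacity region of the binary adder channel. No construction uses transmitter feedback or message sharing.

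## 1. Introduction

Independent transmitters add their powers at a receiver, while cooperating transmitters can add their amplitudes. Feedback is the classical way to recover part of the difference. Gaarder and Wolf [6] showed that it enlarges a multiple-access capacity region. The binary adder channel with feedback was solved in [7–9], the two-user Gaussian channel by Ozarow [10], and the symmetric $K$-user sum capacity by Kramer [11] and Sula, Gastpar, and Kramer [12]. In these schemes the transmitters learn what the receiver has seen and adjust their signals to it.

Meng [1] studies control at the other end of the link. The receiver selects a port from its own record, and nothing returns to the transmitters. In the binary interference channel of [1], fixed, open-loop, and causal policies have sum capacities $1$, $4/3$, and $2$. A companion paper [2] treats a mixed multiple-access channel. In both models, causality helps by identifying an unknown block state, after which one port can be held. Continuous models without a clean direction are left open in [1]. Related work concerns the acquisition of state information [3], adaptive quantizer thresholds [4], and predetermined antenna switching [5].

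We ask what causal observation is worth when the channel is already known and no port is clean. An immediate upper bound lets the port depend on the symbols about to be received. This bound appears too generous. A causal receiver must learn about those symbols in advance, which takes channel uses, and whatever it learns is no longer new when the symbols arrive.

Our main result is that the bound is tight at high SNR. Theorem 1 holds for any fixed number of users and receivers, under a mild regularity condition on the ports, when every receiver decodes all messages. It extends to two-user interference channels with uniformly strong interference. For $K$ equal, peak-limited users with receiver phase shifters, it gives the fully cooperative capacity. This exceeds the open-loop capacity by at least $\log(K/e)-o(1)$ bits.

The proof removes the two obstacles separately. Before each group of data slots, the receiver obtains a sum of locally computed vectors. The sum reveals the desired ports and almost nothing else about the coming symbols. Such *additive randomized encodings* were introduced by Halevi, Ishai, Kushilevitz, and Rabin [13], and Bitansky, Erabelli, Garg, and Ishai [14] proved that every finite function has one with statistical privacy. The encodings are long, but we draw their randomness from the messages. After linear compression, as in [15, 16], the slots that deliver the sum carry message information at almost the full rate. Privacy serves here to keep each data sample informative; the model has no secrecy constraint.

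Two further results do not require an SNR limit. For real equal-gain users with polarity switches, Theorem 2 shows that causal observation multiplies $1+KP$ by a factor of order $\min\{K,\log(2+KP)\}$, the same order as full feedback. Theorem 3 gives an exact binary capacity region, in which causal observation reproduces the entire feedback gain of the adder channel.

Our policies may switch in every slot. The one-switch budget of the binary model in [1] is not imposed.

## 2. Port Families and Causal Policies

### 2.1 Single Sampling Chain Model

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, of real dimension $\nu$. There are $K\ge2$ transmitters with independent uniform messages and a finite set $\Theta$ of receivers. In slot $t$, receiver $\theta$ selects a port $S_{\theta,t}\in\mathcal S_\theta\subset\mathbb K^K$ and records

$$Y_{\theta,t}=S_{\theta,t}\cdot X_t+\sigma Z_{\theta,t},\qquad s\cdot x=\sum_{k=1}^K s_kx_k. \tag{1}$$

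The noises are independent standard Gaussian variables in $\mathbb K$, with $\mathbb E|Z|^2=1$. Logarithms are binary, and

$$h_\sigma=h(\sigma Z)=\tfrac\nu2\log(2\pi e\sigma^2/\nu).$$

Each codeword depends only on its own message. All users obey either the *peak constraint* $|X_{k,t}|\le1$ or the *average constraint* $N^{-1}\sum_{t\le N}\mathbb E|X_{k,t}|^2\le1$.

A port is *full* if none of its entries is zero. A family is *regular* if it is nonempty and compact, excludes the zero vector, and has a dense subset of full ports. For example, take the array of [1] with nonzero responses $\mathbf h_k$. Its ports are $s_k=w^{\mathrm H}\mathbf h_k$, and they form a regular family as $w$ ranges over the unit sphere in the span of the responses.

A *causal* policy makes $S_{\theta,t}$ a function of $Y_\theta^{t-1}$. An *open-loop* policy fixes each receiver's port sequence in advance. Independent receiver seeds can be fixed at their best values and are omitted. Unless stated otherwise, every receiver decodes all messages with vanishing average error. The sum capacities are $C_{\rm act}(\sigma)$ and $C_{\rm ol}(\sigma)$.

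The index $\theta$ can also represent a block state known only to a single receiver. Thus $C_{\rm ol}$ already includes the benefit of identifying a state and choosing ports accordingly.

### 2.2 The Induced Frame Channel

**Lemma 1 (Coding over frames).** Fix a frame length $N$ and a finite-valued variable $Q$. Let $W_1,\dots,W_K$ be conditionally independent given $Q$, and let $X_k^N$ be a function of $(W_k,Q)$ satisfying the power constraint. Fix causal policies for one frame, possibly depending on $Q$. A rate tuple is achievable if

$$N\sum_{k\in A}R_k<I(W_A;Y_\theta^N\mid W_{A^c},Q) \tag{2}$$

for every nonempty $A$ and every $\theta$. Moreover,

$$I(W;Y_\theta^N\mid Q)=h(Y_\theta^N\mid Q)-Nh_\sigma. \tag{3}$$

With one receiver, the sum capacity is at least $I(W;Y^N\mid Q)/N$.

*Proof.* Restart the policies in each frame. Successive frames then form a memoryless multiple-access channel to each receiver. Random coding with coded time sharing and input costs gives (2) [17]. For one receiver, these constraints define a polymatroid, so the sum constraint can be met. Finally, given $W$, $Q$, and past outputs, the next output is a constant plus Gaussian noise. This gives (3). ∎

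All local randomness in $W_k$ is part of user $k$'s codebook. Information that the receiver obtains about it therefore counts toward the communication rate.

## 3. High-SNR Capacity with Causal Observation

Call a joint law of $(Q,X,(S_\theta)_{\theta\in\Theta})$ *admissible* if:

- $Q$ is finite-valued and $S_\theta\in\mathcal S_\theta$;
- $X_1,\dots,X_K$ are conditionally independent given $Q$;
- $|X_k|\le1$ or $\mathbb E|X_k|^2\le1$, according to the power constraint.

The dependence of $S_\theta$ on $X$ is unrestricted. With $Z$ independent of these variables, define

$$\Gamma(\sigma)=\sup\ \min_\theta h(S_\theta\cdot X+\sigma Z\mid S_\theta,Q),\qquad \Gamma=\Gamma(0). \tag{4}$$

The supremum is over admissible laws, and a law without a density has entropy $-\infty$. The power constraint bounds $\Gamma$ above, and independent uniform inputs show that it is finite.

**Theorem 1 (High-SNR sum capacity).** Fix $K\ge2$, a finite set of receivers with regular port families, and either power constraint. As $\sigma\to0$,

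$$C_{\rm act}(\sigma)=\Gamma-h_\sigma+o(1). \tag{5}$$

The same expansion holds if all users are required to have equal rates.

### 3.1 The Outer Bound

Since $S_{\theta,t}$ is a function of past outputs, Fano's inequality gives

$$N\sum_kR_k-o(N)\le\sum_t\bigl[h(Y_{\theta,t}\mid Y_\theta^{t-1})-h_\sigma\bigr]\le\sum_t\bigl[h(Y_{\theta,t}\mid S_{\theta,t})-h_\sigma\bigr].$$

Let $Q$ be a uniform time index. The inputs are independent given $Q$, because the transmitters have no feedback. Hence

$$C_{\rm act}(\sigma)\le\Gamma(\sigma)-h_\sigma. \tag{6}$$

Call an admissible law *simple* if $X=B+V$ and the following hold. The tuple $(Q,B,(S_\theta))$ is finite-valued, its ports are full, and the $B_k$ are independent given $Q$. The $V_k$ are independent of each other and of this tuple, and are uniform on a ball centered at zero.

**Lemma 2 (Reduction to simple laws).** We have $\Gamma(\sigma)\to\Gamma$ as $\sigma\to0$. The supremum defining $\Gamma$ may be restricted to simple laws.

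*Proof.* By compactness, every port has an entry of modulus at least some $c_0>0$. Take any admissible law and independent $V_k$ uniform on the ball of radius $\tau$. Condition on $(S_\theta,Q)=(s,q)$, and choose $k$ with $|s_k|\ge c_0$. Data processing gives

$$
\begin{aligned}
h(s\cdot X+\sigma Z)&\le h(s\cdot(X+V)+\sigma Z)\\
&\le h(s\cdot(X+V))+I(Z;s_kV_k+\sigma Z)\\
&\le h(s\cdot(X+V))+\omega(\sigma),
\end{aligned}\tag{7}
$$

where $\omega(\sigma)=h(V_1+\sigma Z/c_0)-h(V_1)\to0$. This error does not depend on the admissible law.

Choose finite-valued functions $B_k^{(j)}$ of $X_k$ that converge to $X_k$ and satisfy $|B_k^{(j)}|\le|X_k|$. Choose finite-valued functions $S_\theta^{(j)}$ of $S_\theta$ that take full ports as values and converge to $S_\theta$. Under the same conditioning, the variable $Y^{(j)}=s^{(j)}\cdot(B^{(j)}+V)$ satisfies

$$h(Y^{(j)})=I\bigl(X,(V_l)_{l\ne k};Y^{(j)}\bigr)+h(s_k^{(j)}V_k).$$

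Mutual information is lower semicontinuous under weak convergence, so $\liminf_jh(Y^{(j)})\ge h(s\cdot(X+V))$. These entropies are all at least $h(c_0V_1)$. Fatou's lemma therefore permits averaging over $(s,q)$. Replacing the conditioning on $S_\theta$ by its function $S_\theta^{(j)}$ cannot decrease the result.

The input $(B^{(j)}+V)/(1+\tau)$ satisfies the power constraint. Thus the supremum over simple laws is at least

$$\Gamma(\sigma)-\omega(\sigma)-\nu\log(1+\tau).$$

It is also at most $\Gamma$, and $\Gamma\le\Gamma(\sigma)$. Let $\sigma\to0$ and then $\tau\to0$. ∎

Together with (6), this proves the converse.

### 3.2 Additive Encoding of a Port

Let $P(s\mid b)$ be a kernel between finite sets. A random output $T$, generated from $b$, *encodes $P$ to accuracy $\epsilon$* if there are laws $\Lambda_s$ with disjoint supports such that, for every $b$,

$$\Bigl\|P_{T\mid b}-\sum_sP(s\mid b)\Lambda_s\Bigr\|_{\rm TV}\le\epsilon. \tag{8}$$

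An encoding of an encoding is an encoding, with the accuracies added. Independent encodings of several functions encode their tuple in the same way.

The next lemma is an integer-valued form of the theorem of Bitansky et al. [14]. We include a proof for completeness. Its first step is the elementary OR encoding of [13], and its last step is the usual garbled-table construction.

**Lemma 3 (Additive encoding).** For every finite kernel $P(s\mid b_1,\dots,b_K)$ and every $\epsilon>0$, there are an integer $r$ and independent randomized maps $b_k\mapsto E_k\in\mathbb Z^r$, with finite ranges, such that $T=\sum_kE_k$ encodes $P$ to accuracy $\epsilon$.

*Proof.* *Step 1: the product of two bits.* A user holding 1 takes the integer 0. A user holding 0 takes a uniform element of $\{0,\dots,M-1\}$. The first user also adds $MU$, where $U$ is uniform on $\{1,\dots,M\}$.

If both bits are 1, the sum is $MU$. Otherwise its residue modulo $M$ is uniform, and the carry shifts $U$ by at most one. The sum is then within $2/M$ of $R+MU$, with $R$ independent and uniform on $\{1,\dots,M-1\}$. Taking $M$ large, we can encode the coordinatewise product $x\wedge y$ of two binary vectors to any accuracy.

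*Step 2: an inner product.* Let the users hold $u,v\in\mathbb F_2^d$, and put $c=\langle u,v\rangle$. Set $n=d+2m$, where $m\to\infty$. For a public invertible matrix $G$, the users form

$$x=G(u,\rho,0),\qquad y=G^{-\mathsf T}(v,0,\rho'),$$

with $\rho,\rho'$ independent and uniform on $\mathbb F_2^m\setminus\{0\}$. The weight of $x\wedge y$ has parity $c$. Let $P_G$ be the law of $x\wedge y$.

Choose $G$ uniformly. For $i,j\in\{1,2\}$, take $i$ distinct values of $\rho$ and $j$ distinct values of $\rho'$. Each resulting family of vectors is linearly independent, and all $ij$ inner products between the families equal $c$.

The group acts transitively on such tuples. To see this, extend the $x$'s to a basis. First add vectors with fixed prescribed products against the $y$'s, until these products span $\mathbb F_2^j$. Then add vectors orthogonal to all the $y$'s. Matching two such bases matches the tuples. Our tuple is therefore uniform on a set of size $(1+o(1))2^{(i+j)n-ij}$.

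In particular, $\mu_c=\mathbb E_GP_G$ depends only on $c$. Let $z$ have parity $c$ and exactly $k$ zeros, where $0.7n\le k<n$. There are $3^k$ pairs with product $z$, so

$$\mu_c(z)=(2+o(1))\,3^k4^{-n}.$$

Expand $\mathbb E_GP_G(z)^2/\mu_c(z)^2$ over two draws of $(\rho,\rho')$.

- If both components agree, the contribution is $O(4^{-m}4^n3^{-k})=O(2^{-0.1n})$.
- If exactly one agrees, at most $5^k$ triples give $z$ twice. The contribution is $O(2^{-m}2^n(5/9)^k)=O(2^{-0.09n})$.
- If neither agrees, there are $9^k$ quadruples with both products equal to $z$. At each zero of $z$, their two cross products equal $(0,0)$, $(1,0)$, and $(0,1)$ in proportions $7:1:1$. Hence a fraction $1/4+o(1)$ satisfy both cross parity conditions. The contribution is at most $(4+o(1))9^k16^{-n}/\mu_c(z)^2=1+o(1)$.

Thus $\mathbb E_G|P_G(z)-\mu_c(z)|=o(\mu_c(z))$, uniformly over these $z$. The other $z$ have total $\mu_c$-mass $o(1)$, because $\mu_c$ is at most $2+o(1)$ times the product Bernoulli$(1/4)$ law. Summing over the finitely many pairs $(u,v)$, we find one $G$ for which every $P_G$ is close to its $\mu_c$. The laws $\mu_0$ and $\mu_1$ have disjoint supports. Now apply Step 1 to $x\wedge y$.

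*Step 3: a two-party function.* Each output bit $f(b,b')$ is the inner product of the row $f(b,\cdot)$ with the indicator vector of $b'$. Apply Step 2 to every output bit.

*Step 4: the kernel.* Regard $b_2,\dots,b_K$ as elements of $\mathbb Z_L$, extending $P$ arbitrarily if necessary. User 1 draws a uniform $\kappa=(\kappa_2,\dots,\kappa_K)$. Independently for each $\delta\in\mathbb Z_L^{K-1}$, it samples a table entry from $P(\cdot\mid b_1,\delta-\kappa)$. It labels the entry by an element of a cyclic group and splits it into uniform additive shares $r_2(\delta),\dots,r_K(\delta)$.

For $k\ge2$, let $F_k$ consist of $\Delta_k=b_k+\kappa_k$ and all shares $r_k(\delta)$ with $\delta_k=\Delta_k$. The vector $\Delta$ is uniform. All shares of entry $\Delta$ are revealed, and that entry has law $P(\cdot\mid b)$. Every other entry lacks at least one share, so its revealed shares are independent and uniform. Hence $(F_2,\dots,F_K)$ encodes $P$ exactly.

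Each $F_k$ is a function of data held by users 1 and $k$. Encode these functions by Step 3 on disjoint coordinates, with the other users contributing zero. ∎

### 3.3 Steering Slots and Data Slots

Fix $\eta>0$. By Lemma 2, choose a simple law with $h(S_\theta\cdot X\mid S_\theta,Q)\ge\Gamma-\eta$ for every $\theta$.

Call a receiver *steerable* if it has two nonproportional ports. By density, it then has two nonproportional full ports. Any other receiver holds a port $s^*$ of largest norm throughout. That port is full and satisfies $h(s^*\cdot X\mid Q)\ge\Gamma-\eta$.

For each steerable receiver, apply Lemma 3 to the law of $S_\theta$ given $(Q,B)$, including $Q$ in user 1's input. We suppress $\theta$. Let $\psi(t)$ be the port $s$ for which $t$ lies in the support of $\Lambda_s$, and a fixed full port if there is none. For sufficiently small $\epsilon$,

$$h(\psi(T)\cdot X\mid T,Q)\ge\Gamma-2\eta. \tag{9}$$

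To verify (9), let $\alpha$ be a nonnegative vector indexed by the values of $B$. Define $\phi(s,\alpha)=\|\alpha\|_1h(s\cdot(B+V))$, with $B$ distributed proportionally to $\alpha$. The left side of (9) is

$$\sum_{q,t}\phi\bigl(\psi(t),P_{QBT}(q,\cdot,t)\bigr).$$

For the ideal mixture in (8), this sum equals $h(S\cdot X\mid S,Q)$. The function $\phi$ is continuous and homogeneous in $\alpha$. By compactness, for every $\delta>0$ there is a constant $C_\delta$ such that

$$|\phi(s,\alpha)-\phi(s,\alpha')|\le\delta(\|\alpha\|_1+\|\alpha'\|_1)+C_\delta\|\alpha-\alpha'\|_1$$

for all the finitely many ports in use. The two sums differ by at most $2\delta+2C_\delta\epsilon$, whatever the alphabet of $T$. This proves (9).

User 1 can append an independent random coordinate to each encoding. We use this to make $H(T\mid Q)$ equal to a common value $H_0>0$ for all steerable receivers. Everything chosen so far is independent of $\sigma$, and the constants below may depend on these choices.

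**Data slots.** Put

$$\lambda=\nu\log(1/\sigma),\qquad n=\Bigl\lfloor\frac{\lambda}{H_0+2\eta}\Bigr\rfloor.$$

A frame ends with $n$ data slots. They use independent copies of $Q$, $B$, $V$, and the encodings, and user $k$ sends $B_{k,t}+V_{k,t}$. The sequence $Q^n$ is the time-sharing variable of Lemma 1.

**Compression.** Choose a prime $p$ between $2^{n(H_0+\eta)/\nu}$ and twice that number. Then $p\sigma\to0$. For small $\sigma$, distinct values of $T$ remain distinct modulo $p$.

A uniform linear map $\mathbb F_p^{rn}\to\mathbb F_p^\nu$ identifies two distinct sequences with probability $p^{-\nu}$. Given $Q^n$, the sequence $T^n$ lies with probability $1-o(1)$ in a set of size $2^{n(H_0+\eta/2)}$. Hence some linear map $L$ allows recovery of $T^n$ from $(LT^n,Q^n)$ with error $o(1)$. User $k$ represents $LE_k^n$ by a point

$$D_k\in\{0,1/p,\dots,(p-1)/p\}^\nu\subset\mathbb K.$$

**Steering slots.** The data slots are preceded by two slots for each steerable receiver, so the frame length is $N=n+O(1)$. Let $s,s'$ be nonproportional full ports of the intended receiver. User $k$ draws a fresh $G_k$, uniform on the unit ball, and sends

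$$c(G_k+D_k)/s_k,\qquad\text{then}\qquad cG_k/s_k'. \tag{10}$$

The constant $c>0$ is small enough to meet the peak constraint. The intended receiver uses $s$ and then $s'$. The difference of its two samples is

$$Y_-=c\sum_kD_k+\sigma(Z-Z'). \tag{11}$$

Since $p\sigma\to0$, rounding recovers $\sum_kD_k$, and hence $LT^n$ and $T^n$, with error $o(1)$. The receiver then uses port $\psi(\widehat T_t)$ in data slot $t$. This policy is causal.

Every other receiver holds one full port $a$ during both slots. Its samples contain the $G_k$ with coefficient vectors $(ca_k/s_k)_k$ and $(ca_k/s_k')_k$, which are linearly independent. This contrast between switching and holding is borrowed from blind interference alignment [5].

### 3.4 Information Delivered by a Frame

Fix a steerable receiver. Replace its first sample in (10) by $Y_-$, a change of variables with unit Jacobian. Its record then consists of $Y_-$, the remaining steering samples $Y_*$, and the data samples $Y_{\rm d}$. We bound their entropies in turn.

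First, Fano's inequality and (11) give

$$
\begin{aligned}
h(Y_-\mid Q^n)&\ge I(T^n;Y_-\mid Q^n)+h(\sigma(Z-Z'))\\
&\ge nH_0-\lambda-o(n)\ge-2\eta n-o(n).
\end{aligned}\tag{12}
$$

Second, let $\Omega=(Q^n,T^n,\sum_kD_k,Z-Z')$. It determines $Y_-$, the data ports, and whether $\widehat T^n=T^n$. Put $\widetilde Y_t=\psi(T_t)\cdot X_t$. Given $T^n$, the sum $\sum_kD_k$ takes at most $K^\nu$ values, and $Z-Z'$ is independent of the data. By (9),

$$h(\widetilde Y^n\mid\Omega)\ge n(\Gamma-2\eta)-\nu\log K.$$

At values of $\Omega$ with correct recovery, $Y_{\rm d}$ is $\widetilde Y^n$ plus independent noise, so its entropy is no smaller. At every other value, the independent variables $V_{k,t}$ keep the entropy of $Y_{\rm d}$ above $-O(n)$, while boundedness keeps that of $\widetilde Y^n$ below $O(n)$. These values have probability $o(1)$. Therefore

$$h(Y_{\rm d}\mid Y_-,Q^n)\ge h(Y_{\rm d}\mid\Omega)\ge n(\Gamma-2\eta)-o(n). \tag{13}$$

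Third, condition on everything except the variables $G_k$ of the steering pairs. This fixes $Y_-$ and $Y_{\rm d}$. The vector $Y_*$ becomes a translate of a fixed surjective linear image of those variables. Hence

$$h(Y_*\mid Y_-,Y_{\rm d},Q^n)\ge-O(1). \tag{14}$$

For a receiver that is not steerable, $Y_-$ is absent and (13)–(14) hold directly. Equation (3) now gives, at every receiver,

$$N^{-1}I(W;Y_\theta^N\mid Q^n)\ge\Gamma-4\eta-h_\sigma-o(1).$$

It remains to check (2) for a proper nonempty set $A$. Choose $k\in A$. The steering samples and all other transmitter variables are independent of $V_k^n$. Given them, the data slots are Gaussian channels from the $V_{k,t}$, with gains bounded away from zero. Thus

$$I(W_A;Y_\theta^N\mid W_{A^c},Q^n)\ge n(\lambda-O(1)).$$

Give the users equal rates with sum $\Gamma-5\eta-h_\sigma=\lambda+O(1)$. The rates in $A$ total at most $(1-1/K)\lambda+O(1)$, and $n/N\to1$. All constraints in (2) therefore hold for small $\sigma$. Since $\eta$ was arbitrary, Theorem 1 follows. ∎

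The convergence in (5) is for a fixed network. The proof gives no rate of convergence uniform in $K$ or in the port families.

## 4. Strong Interference and Coherent Combining

### 4.1 Interference Channels without a Clean Port

**Corollary 1 (Uniformly strong interference).** Let $K=2$ and $\Theta=\{1,2\}$, with regular port families, and let receiver $i$ require only message $i$. Suppose that

$$|s_2|\ge|s_2'|\quad\text{and}\quad|s_1'|\ge|s_1|\qquad\text{for all }s\in\mathcal S_1,\ s'\in\mathcal S_2.$$

Then the causal sum capacity satisfies (5).

*Proof.* We adapt the strong-interference argument of [18]. Put $g=\min_{s\in\mathcal S_1}|s_2|$, which is positive. After decoding its own message, receiver 1 subtracts its codeword and divides each sample by the gain of user 2. It adds noise to raise each conditional noise variance to $\sigma^2/g^2$. The result is $X_2^N$ in independent, identically distributed Gaussian noise.

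From this sequence and $X_1^N$, it can generate the output of any port in $\mathcal S_2$ by scaling and adding noise. It can therefore run receiver 2's policy slot by slot and apply its decoder. The same holds with the users exchanged. Every reliable code thus lets both receivers decode both messages, and Theorem 1 applies. ∎

For example, take real signals, the average constraint, and ports $(1,\pm1)$ at both receivers. The open-loop sum capacity is $\frac12\log(1+2/\sigma^2)$. In (4), use unit-variance Laplace inputs and the port $(1,\operatorname{sgn}(X_1X_2))$. The output $\operatorname{sgn}(X_1)(|X_1|+|X_2|)$ is independent of the port. Its entropy is $1+\gamma_{\rm E}+\frac12\ln2$ nats, where $\gamma_{\rm E}$ is Euler's constant. The asymptotic SNR gain is therefore at least $e^{1+2\gamma_{\rm E}}/(2\pi)$, which exceeds $1.37$ dB.

### 4.2 Attainment of the Cooperative Capacity

**Corollary 2 (Receiver phase shifters).** Take complex signals, the peak constraint, and

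$$\mathcal S_\theta=\{(g_{\theta1}e^{\mathrm i\phi_1},\dots,g_{\theta K}e^{\mathrm i\phi_K}):\phi\in\mathbb R^K\},\qquad g_{\theta k}>0.$$

Put $\rho_\theta=\sum_kg_{\theta k}$, and suppose $2\max_kg_{\theta k}\le\rho_\theta$ for every $\theta$. Then

$$C_{\rm act}(\sigma)=\min_\theta\log\frac{\rho_\theta^2}{e\sigma^2}+o(1),\qquad C_{\rm ol}(\sigma)\le\min_\theta\log\Bigl(1+\frac{\sum_kg_{\theta k}^2}{\sigma^2}\Bigr). \tag{15}$$

Sharing all messages and giving full feedback to the transmitters improves $C_{\rm act}$ by only $o(1)$.

*Proof.* The noiseless output lies in the disk of radius $\rho_\theta$, even with cooperation and feedback. The smoothing argument in (7) bounds the entropy of each noisy output by $\log(\pi\rho_\theta^2)+o(1)$. This gives the upper bound in both settings.

By the polygon inequality, the sums $\sum_kg_{\theta k}e^{\mathrm i\alpha_k}$ fill that disk. Choose random phases $\alpha$ for which the sum is uniform on it. Let the $X_k$ be independent and uniform on the unit circle, independently of $\alpha$. Set $S_{\theta k}=g_{\theta k}e^{\mathrm i\alpha_k}\overline{X_k}$. Then $S_\theta$ is independent of $\alpha$, so $h(S_\theta\cdot X\mid S_\theta)=\log(\pi\rho_\theta^2)$. Apply Theorem 1.

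Under a predetermined port, independence bounds the output variance by $\sigma^2+\sum_kg_{\theta k}^2$. This gives the open-loop bound. ∎

With equal gains, the advantage is at least $\log(K/e)-o(1)$ bits. The same is true for the unit-norm combiner of [1] with $K$ orthonormal responses and peak-limited users. That family contains the phase ports with $g_k=K^{-1/2}$ and satisfies $|s\cdot x|\le\sqrt K$. Its causal capacity is $\log(K/(e\sigma^2))+o(1)$, while its open-loop capacity is at most $\log(1+\sigma^{-2})$.

The gain does depend on the constraints. For one unrestricted unit-norm complex combiner under average power, a variance bound in (6) gives $\log(1+\sigma^{-2}\sum_k\|\mathbf h_k\|^2)$. Time division already attains this value.

## 5. Polarity Switching at Finite SNR

Consider one real receiver with ports $\{-1,1\}^K$ and the average constraint. Rescale so that the noise variance is 1 and each user has power $P=\sigma^{-2}$. Predetermined signs give the ordinary sum capacity $C_{\rm ol}=\frac12\log(1+KP)$.

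Let $C_{\rm fb}$ be the sum capacity with noiseless output feedback to every transmitter. The switches are redundant in that setting, because the transmitters can apply the signs themselves. Its exact value is known [11, 12].

**Theorem 2 (Polarity switching and feedback).** For $K\ge2$ and $P>0$, put

$$\mu=\min\{K,\log(2+KP)\},\qquad\Psi=\tfrac12\log\bigl((1+KP)\mu\bigr).$$

Then $C_{\rm act}>C_{\rm ol}$, and

$$\Psi-15\le C_{\rm act}\le C_{\rm fb}\le\Psi+3. \tag{16}$$

In particular, $C_{\rm act}-C_{\rm ol}\to\infty$ as $K\to\infty$ at every fixed $P$. The constants in (16) are not optimized.

### 5.1 A Converse with Feedback

We give a short dependence-balance argument in the manner of [19], using nats. For a feedback code, put $I_0=N^{-1}I(M;Y^N)$. Let $Q$ be a uniform time index and $U=(Q,Y^{Q-1})$. Write $X_k,Y$ for the variables at time $Q$, and put $I_k=I(X_k;Y\mid U)$. Independence of the messages gives

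$$\sum_kI_k\le N^{-1}\sum_kI(M_k;Y^N)\le I_0.$$

Let $y_U$ be the conditional median of $Y$, and let $\xi=\operatorname{sgn}(Y-y_U)$. Compare the law of $(U,X_k,Y)$ with the law that makes $X_k$ and $Y$ conditionally independent. The variable $X_k\xi$ has second moment at most $P$ under both laws and mean zero under the second. Cauchy–Schwarz and $\int(\sqrt f-\sqrt g)^2\le D(f\|g)$ give $\mathbb E[X_k\xi]\le2\sqrt{PI_k}$. Consequently,

$$\mathbb E|Y-y_U|=\mathbb E[Y\xi]\le1+2\sqrt{KPI_0}.$$

The Laplace maximum-entropy bound and $I_0=h(Y\mid U)-\frac12\ln(2\pi e)$ yield

$$e^{2I_0}\le\frac{2e}{\pi}\bigl(1+2\sqrt{KPI_0}\bigr)^2\le2(1+KP)(1+4I_0).$$

Since $1+4x\le2e^x$, this implies $I_0\le\ln(4(1+KP))$. Hence $1+4I_0\le10\log(2+KP)$. The variance bound also gives $e^{2I_0}\le1+K^2P$. Together these show $e^{2I_0}\le20(1+KP)\mu$, and Fano's inequality proves the upper bound in (16).

### 5.2 Binary-Weighted Combining

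If $\mu<54$, a fixed port proves the lower bound. Otherwise let $m=2^\ell-1$ be the largest integer of this form not exceeding $\mu/18$. Then $m\ge3$ and $m>\mu/42$.

Only $m$ users are active at a time. Cycling the active set allows each to use power $P'=KP/m$ while active. Choose a prime $p\in[\sqrt{P'}/10,\sqrt{P'}/5]$. Since $\log(KP)\ge18m-1$, we have $\log p\ge4.5m+6$.

Divide the active users into groups of sizes $1,2,\dots,2^{\ell-1}$. Connect each group by a path starting at a leader. There are $L=m-\ell$ links in total. Use blocks $0,\dots,J$, each of length $n$, and assign $n'=n/L$ slots per block to each link. In each block $j\ge1$, user $k$ has a fresh uniform sign vector $B_k$. In block 0, all signs are positive. We identify signs with bits.

**Relative signs.** Put $r=\lfloor n'(\log p-6)/1.5\rfloor$, so that $r\ge3n$. Fix an $n\times r$ binary matrix $A$ for which a uniform subset of the columns has rank $n$ with probability $1-o(1)$. A random matrix has this property. It serves as a wiretap coset code [20].

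For each block $j\ge1$ and link $\{k,k'\}$, the two users draw uniform solutions of $Au=B_k$ and $Au'=B_{k'}$. Let $T=u+u'\in\{0,1,2\}^r$ be their integer sum. Its coordinates are independent, with entropy $1.5$ each. It is equivalent to the vector $w=u\oplus u'$ together with the entries of $u$ at the zeros of $w$. In particular, it determines the relative signs $Aw$.

The vectors $w$ of all links and the leaders' signs $\tau_0,\dots,\tau_{\ell-1}$ are independent and uniform. Condition on all $B_k$ and all $w$. Whenever $A$ has rank $n$ on the support of $w$, the revealed entries of $u$ are uniform, independently across links. Hence the link sums and leaders' signs of one block have joint entropy

$$\ell n+1.5rL-o(n)=n(\ell+\log p-6)-o(n). \tag{17}$$

These collections are independent across blocks.

**Transmission.** The link sums for block $j$ are delivered in block $j-1$. The Lee weight of a vector over $\mathbb F_p$ is the sum of its least absolute residues. At most $2^{n'}\binom{5n'}{n'}\le2^{4.7n'}$ vectors of length $n'$ have Lee weight at most $4n'$. Random parity checks therefore give a linear code with Lee distance greater than $4n'$ and at least $2^{n'(\log p-5)}$ words.

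Since $H(T)\le n'(\log p-6)$, some linear hash into this code determines $T$ with error $o(1)$. Both users of the link apply it to their own vectors. Write the resulting symbols as $V_{k,t}\in\{0,\dots,p-1\}$, and set $V_{k,t}=0$ in unassigned slots and in the last block. User $k$ sends

$$X_{k,t}=B_{k,t}(4p+V_{k,t}),$$

whose magnitude is at most $\sqrt{P'}$.

Knowing the relative signs, the receiver selects $S_{k,t}=B_{k,t}\tau_{i,t}$ for each user $k$ in group $i$. In a slot assigned to link $\{k,k'\}$ of group $i^*$, it observes

$$Y_t=4p\sum_{i=0}^{\ell-1}2^i\tau_{i,t}+\tau_{i^*,t}(V_{k,t}+V_{k',t})+Z_t. \tag{18}$$

**Recovery.** The first term takes $2^\ell$ distinct values, spaced $8p$ apart. Choosing the nearest one recovers all leaders' signs whenever $|Z_t|<2p$. Subtracting it, correcting the sign, and rounding gives $V_{k,t}+V_{k',t}$ modulo $p$. The error always has Lee weight at most $2|Z_t|$: for $|Z_t|<2p$ this follows from rounding, and otherwise it is automatic.

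With probability $1-o(1)$, the total error weight on each link is at most $2n'$, and the code corrects it. By induction over the blocks, all link sums are recovered with error $o(1)$.

Fano's inequality leaves at most $1+\ell/(4p^2)+o(1)\le2$ bits of uncertainty about the leaders' signs per slot. Apply (17) and Lemma 1, letting $n\to\infty$ and then $J\to\infty$. This gives

$$C_{\rm act}\ge\ell+\log p-8\ge\tfrac12\log(KPm)-\log10-8\ge\Psi-15.$$

### 5.3 Strict Gain at Every SNR

Return to unit powers and noise variance $\sigma^2$, and put $v=K+\sigma^2$. Use a frame of two slots. In the first, the users send independent standard Gaussians $A_k$, and all port signs are positive.

Let $F_k=(A_k^2-1)/\sqrt2$, and let the $G_k$ be fresh standard Gaussians. In the second slot, users 1 and 2 send $\sqrt{1-\epsilon}\,G_k+\sqrt\epsilon\,F_k$, and the others send $G_k$.

Given $Y_1$, the variables $A_1,A_2$ are Gaussian with common mean $Y_1/v$ and covariance $-1/v$. Therefore

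$$\gamma:=\operatorname{Cov}(F_1,F_2\mid Y_1)=(v-2Y_1^2)/v^3.$$

The receiver gives user 2 the sign $S=\operatorname{sgn}\gamma$. The variables $F_1,F_2$ have the same conditional mean $f$, and their independence gives $\mathbb Ef^2=-\mathbb E\gamma$. Hence

$$\mathbb E\operatorname{Var}(F_1+SF_2\mid Y_1)=2+4\,\mathbb E\max\{\gamma,0\}.$$

For a variable $U$ of finite variance, $I(U;\sqrt\delta U+Z)=\frac\delta2\operatorname{Var}U+o(\delta)$ nats as $\delta\to0$ [21]. Applying this conditionally and using Fatou's lemma gives, in nats,

$$h(Y_2\mid Y_1)\ge\tfrac12\ln(2\pi ev)+\frac{2\epsilon}{v}\,\mathbb E\max\{\gamma,0\}-o(\epsilon).$$

The expectation is positive, and $h(Y_1)=\frac12\ln(2\pi ev)$. For small $\epsilon$, Lemma 1 gives $C_{\rm act}>C_{\rm ol}$. This completes the proof of Theorem 2. ∎

## 6. A Binary Interference Channel with Sum and Difference Ports

Let two users send bits $x_1,x_2$. Each receiver selects its own $s\in\{0,1\}$ and observes, without noise,

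$$Y=(-1)^{x_1}+(-1)^{x_2\oplus s}. \tag{19}$$

Receiver $i$ requires message $i$. There is no unknown state, and both ports contain the interferer at full strength. Write $h_2$ for binary entropy and $a*b=a(1-b)+b(1-a)$.

**Theorem 3 (Exact binary capacity region).** The causal capacity region of (19) is

$$\bigcup_{0\le a,b\le1/2}\bigl\{(R_1,R_2)\ge0:\ R_1\le h_2(a),\ R_2\le h_2(b),\ R_1+R_2\le h_2(a*b)+1-a*b\bigr\}. \tag{20}$$

This is also the capacity region of the binary adder multiple-access channel with full feedback. The open-loop region is given by $R_i\le1$ and $R_1+R_2\le3/2$.

The feedback region is due to [7–9], and its sum capacity is approximately $1.5823$. The new assertion is that receiver switching attains it.

*Proof.* A receiver that knows its own codeword recovers the other codeword from (19). It can then simulate the other receiver. We may therefore consider one receiver that decodes both messages. Predetermined signs can be absorbed into user 2's codebook, which gives the classical adder region in the open-loop case.

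*Converse.* Allow feedback, and absorb the port into $x_2$. Let $U$ consist of a uniform time index and both input histories. The message pairs consistent with these histories form a product set, so the current inputs are independent given $U$. The other user's message and the past outputs determine both histories. Fano's inequality thus gives, up to vanishing terms,

$$R_k\le H(x_k\mid U),\qquad R_1+R_2\le H(Y)\le h_2(z)+1-z,$$

where $z=\Pr\{Y=0\}$.

Put $\alpha_k=\mathbb E[(-1)^{x_k}\mid U]$. Define $a,b\le1/2$ by $(1-2a)^2=\mathbb E\alpha_1^2$ and $(1-2b)^2=\mathbb E\alpha_2^2$. The function

$$h_2\Bigl(\frac{1-\sqrt y}2\Bigr)=1-\frac1{\ln2}\sum_{j\ge1}\frac{y^j}{2j(2j-1)}$$

is concave, so $R_1\le h_2(a)$ and $R_2\le h_2(b)$. Cauchy–Schwarz gives $z=(1-\mathbb E\alpha_1\alpha_2)/2\ge a*b$. If $z\le1/2$, increase $a$ until $a*b=z$. If $z>1/2$, take $a=b=1/2$, since then $h_2(z)+1-z\le3/2$. In both cases the rates lie in (20).

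*Achievability.* We follow the block structure of Cover and Leung [7], with linear maps and port choices in place of feedback. In each block $j=1,\dots,J$, the users map fresh messages to words $v_1^{(j)},v_2^{(j)}\in\mathbb F_2^n$. The codebooks are independent, with Bernoulli$(a)$ and Bernoulli$(b)$ entries. Set $v_k^{(0)}=v_k^{(J+1)}=0$ and $w^{(j)}=v_1^{(j)}\oplus v_2^{(j)}$.

With independent uniform $n\times n$ matrices $L_j$, use

$$x_k^{(j)}=L_jv_k^{(j-1)}\oplus v_k^{(j)},\qquad s^{(j)}=L_jw^{(j-1)},\qquad j=1,\dots,J+1.$$

After the port is applied, the two inputs are $L_jv_1^{(j-1)}\oplus v_1^{(j)}$ and $L_jv_1^{(j-1)}\oplus v_2^{(j)}$. The zeros of the output reveal $w^{(j)}$, so the next block's ports are available causally.

Decode backward. Knowing $v_1^{(j)}$, the receiver reads $L_jv_1^{(j-1)}$ wherever $w^{(j)}=0$. With high probability there are at least $n(1-a*b)-o(n)$ such coordinates.

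Consider a wrong message pair for block $j-1$ that agrees with $w^{(j-1)}$. If $R_1<h_2(a)$ and $R_2<h_2(b)$, then with high probability neither transmitted word is repeated in its codebook. The wrong pair must therefore change both words. For typical $w^{(j-1)}$, the expected number of such pairs is at most $2^{n(R_1+R_2-h_2(a*b))+o(n)}$. Each passes the linear equations with probability at most $2^{-n(1-a*b)+o(n)}$.

The error vanishes under the strict inequalities in (20). Fix good codebooks and matrices, let $J\to\infty$, and take the closure. Feedback can imitate the switch, so the same region is the feedback capacity region. ∎

## 7. Conclusion

Causal observation has a capacity value beyond the identification of an unknown state. For regular single-chain Gaussian port families in which every receiver decodes all messages, a causal receiver does as well at high SNR as one whose port is selected with knowledge of the current symbols. The same holds for two users under uniformly strong interference. In the phase-shifter, polarity, and binary models above, this gives respectively the cooperative high-SNR capacity, the feedback sum capacity within a constant, and the exact feedback region.

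The constructions rely on exactly known gains and unrestricted switching. The exact Gaussian capacity at finite SNR, the weak-interference regime, and the tradeoff with a switching budget remain open.
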